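# The Critical Confidence Level for Subadditivity of Delta-Gamma VaR: Delta-Hedged Short-Gamma Portfolios with Normal or t Risk Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-risk (VaR) can penalize diversification, and short option positions are the standard example. We determine exactly when this can happen in the delta-gamma model for portfolios that are delta-hedged and short gamma, whose losses are positive semidefinite quadratic forms. For any number $d\ge2$ of normal risk factors, VaR is subadditive on this class if and only if the confidence level is at least $1-e^{-2}\approx0.8647$. For multivariate t risk factors with $\nu>2$ degrees of freedom, the critical level is $1-\big(\frac{\nu-2}{\nu+2}\big)^{\nu/2}$. The same level decides whether the conditional distribution that defines CoVaR always has its mean at or below the stand-alone VaR. Subadditivity can fail at every level if long gamma, unhedged delta or $\nu\le2$ is allowed.

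## 1 Introduction

Banks set risk limits desk by desk, and regulators set capital bank by bank. Adding such figures is safe only if the risk measure is subadditive. Artzner et al. (1999) showed, using two short option positions, that value-at-risk (VaR) is not. VaR is subadditive at levels above one half when losses are linear in elliptical risk factors (Embrechts et al. 2002). Option portfolios are not linear, however, and their VaR is commonly computed from a quadratic model, the delta-gamma approximation.

Huang, Lin and Hong (2022) study, in this model, the distribution of a loss $Y$ given that another loss $X$ is exactly at its VaR. A quantile of this distribution is the CoVaR of Adrian and Brunnermeier (2016). They observe that hedging leaves the linear terms close to zero, so that the risk comes from the positive quadratic coefficients. They also write both losses in a common diagonal form, which requires commuting gamma matrices, and their numerical example pairs the two spectra in sorted order.

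Their work suggests two questions. Can the distress of $X$ lift the expected loss of $Y$ above the VaR of $Y$? Is the sorted pairing the worst way to combine two portfolios? Both are tied to subadditivity, because the mean and variance of the same conditional distribution determine the first two derivatives of VaR with respect to positions (Gouriéroux et al. 2000, Hong 2009).

Earlier results give partial answers. For nonnegative losses, subadditivity at all levels forces comonotonicity (see Chen, Lin and Wang 2026), so the level must be restricted. The results for linear functions of symmetric log-concave vectors (Meyer and Reisner 1991, Bobkov 2010) do not apply, since squared risk factors are neither symmetric nor log-concave. The result of Daníelsson et al. (2013) for regularly varying losses is asymptotic in the level.

Two other lines of work come closer. The first studies the eventual convexity of chance constraints (Henrion and Strugarek 2008). For elliptical distributions, van Ackooij and Malick (2019) obtain dimension-dependent thresholds from the concavity of a radial distribution function. In our problem with $d$ normal factors, $u\mapsto\Pr\{\chi^2_d\le1/u\}$ is concave for $u\le1/(d+2)$, so a radial argument covers the levels above $\Pr\{\chi_1^2\le d+2\}$. For $d=50$ this exceeds $1-10^{-12}$.

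The second line compares weighted sums of gamma variables (Bock et al. 1987, Diaconis and Perlman 1990). A theorem of Székely and Bakirov (2003) gives subadditivity above a level of about 0.785 when each loss is a positive multiple of one squared normal variable. Roosta-Khorasani and Székely (2015) show that the tail of a weighted chi-squared sum is Schur-convex in the weights beyond twice the mean. With many comparable weights, that point is again far out in the tail. To our knowledge, no level independent of $d$ was known to guarantee subadditivity for general positive semidefinite forms.

In this paper we find the exact level. For delta-hedged short-gamma portfolios in $d\ge2$ risk factors, with gamma matrices that need not commute, ${\rm VaR}_\alpha$ is subadditive if and only if $\alpha\ge\alpha_\nu$, where
$$
\alpha_\nu=1-\Big(\frac{\nu-2}{\nu+2}\Big)^{\nu/2}\ \text{ for t factors with }\nu>2,\qquad \alpha_\infty=1-e^{-2}\ \text{ for normal factors}.\tag{1}
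$$
The same level settles both questions above for this class. It does not depend on $d$, and it is below 92% for every $\nu\ge3$.

The proof has two steps. We first diagonalize the Hessian of VaR explicitly, which reduces local convexity to the sign of one number. We then move the portfolio along a curve of constant VaR that removes a risk factor and preserves any failure of convexity. The worst case therefore has two factors.

Several ingredients have precedents. Székely and Bakirov (2003) also combine Laplace transform identities with unimodality. Our differential identities are related to those for Dirichlet averages (Carlson 1977) and to the Pfaffian system of Koyama and Takemura (2016). The interlacing roots of Section 3 are of the kind used in Jacobi's elliptic coordinates, and the equations of Lemma 6 resemble those of Gibbons and Tsarev (1996).

Section 2 sets up the model. Section 3 computes the curvature of VaR, and Section 4 derives the critical level. Section 5 gives consequences and shows that the assumptions are needed. Section 6 concludes, and two proofs are in the appendices.

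## 2 Problem Definition

Let $Z$ be a standard normal vector in $\mathbb R^d$, and let $W$ be independent of $Z$ and distributed as $\chi^2_\nu/\nu$, with $W=1$ if $\nu=\infty$. The standardized risk factors are $\xi=Z/\sqrt W$. A delta-gamma loss has the form $c+\delta^\top\xi+\xi^\top A\xi$. Here $A=-\frac12C^\top\Gamma C$, where $\Gamma$ is the gamma matrix of the portfolio and $C\xi$ is the change in the original risk factors. The constant $c$ only shifts VaR, so we set $c=0$.

**Assumption 1.** Every portfolio is delta-hedged ($\delta=0$) and short gamma ($A$ is positive semidefinite), and $2<\nu\le\infty$.

Fix $\alpha\in(0,1)$. Write ${\rm VaR}_\alpha$ for the $\alpha$-quantile, and let $Q(A)={\rm VaR}_\alpha(\xi^\top A\xi)$. Since $Q$ is positively homogeneous, subadditivity and convexity of $Q$ are equivalent.

Let $X=\xi^\top A\xi$ and $Y=\xi^\top B\xi$ with $A\ne0$. Write $\xi=\sqrt R\,U$, where $U$ is uniform on the unit sphere and $R$ is independent of $U$ with density $k$. Put $u=U^\top AU$ and $v=U^\top BU$. For $x>0$, the conditional distribution of $Y$ given $X=x$ is that of $xv/u$ when the distribution of $U$ is reweighted in proportion to $k(x/u)/u$. This version is weakly continuous in $x$, so it agrees with the limit over shrinking windows used by Huang et al. (2022). At $x=Q(A)$, its $\beta$-quantile is ${\rm CoVaR}_{\alpha,\beta}$, and we denote its mean by
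$$
\mu_A(B)={\rm E}[Y\mid X={\rm VaR}_\alpha(X)]=\int_0^1{\rm CoVaR}_{\alpha,\beta}\,{\rm d}\beta .
$$
The following lemma is the usual sensitivity formula, verified in our setting.

**Lemma 1.** *Under Assumption 1, if $A\neq0$, the right derivative of $t\mapsto Q(A+tB)$ at zero is $\mu_A(B)$.*

*Proof.* Let $K_R$ be the distribution function of $R$. Then $\Pr\{X+tY\le x\}={\rm E}[K_R(x/(u+tv))]$. Both $yk(y)$ and $y^2k(y)$ are bounded, so this function is continuously differentiable for $x>0$ and $t\ge0$. At $t=0$, its partial derivatives in $x$ and $t$ are ${\rm E}[k(x/u)/u]>0$ and $-{\rm E}[k(x/u)\,xv/u^2]$. Implicit differentiation gives the claim. ∎

The function $Q$ depends only on the eigenvalues of $A$, and it costs nothing to work with a slightly more general model. Fix $s>0$ and $\theta\in[0,1)$. Let $G_1,\dots,G_d$ be independent gamma variables with shape $s$ and scale 1. Let $W$ be an independent gamma variable with mean 1 and variance $\theta$, with $W=1$ if $\theta=0$. For $a\in[0,\infty)^d$ define
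$$
S=\sum_{j=1}^da_jG_j,\qquad F(a)=\Pr\{S\le W\},\qquad q(a)={\rm VaR}_\alpha(S/W).
$$
The function $q$ is symmetric, positively homogeneous and continuous in $(a,\alpha)$. Moreover, $q(a)=1$ exactly when $F(a)=\alpha$. Finally, let
$$
g^*=\frac{1-\theta}{2s+1},\qquad \alpha^*=\Pr\{g^*(G_1+G_2)\le W\}.\tag{2}
$$

The delta-gamma model is the case $s=1/2$, $\theta=2/\nu$. There $Q(A)=2q(\lambda(A))$, where $\lambda(A)$ lists the eigenvalues in decreasing order. In that case $G_1+G_2$ is exponential, so $\alpha^*=1-{\rm E}[e^{-W/g^*}]=\alpha_\nu$.

## 3 The Curvature of VaR

Section 3.1 expresses the first two derivatives of $F$ through a function of one variable. Section 3.2 uses this function to diagonalize the Hessian. Throughout, $a\in(0,\infty)^d$.

### 3.1 An Auxiliary Function

Let $D=W-S$, and for $r>0$ define
$$
m(r)={\rm E}\big[e^{-D/r}I\{D>0\}\big],\qquad \psi(r)=m(r)/r .
$$
Both functions are positive and also depend on $a$, and $m$ is increasing in $r$. Primes denote derivatives in $r$, and $\partial_j$ denotes the derivative in $a_j$ with $r$ fixed. We write $\psi[x,r]=(\psi(x)-\psi(r))/(x-r)$, with $\psi[r,r]=\psi'(r)$.

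**Lemma 2.** *The functions $F$ and $\psi$ are smooth in $(a,r)$. Let $p_j=-\partial_jF$ and $f=\sum_ja_jp_j$. Then*
$$
p_j=s\psi(a_j),\qquad \partial_j\psi(r)=s\psi[a_j,r],\tag{3}
$$
$$
(r+\theta)\Big(\psi(r)+r\psi'(r)+s\sum_ja_j\psi[a_j,r]\Big)=\psi(r)-f.\tag{4}
$$

The proof is in Appendix A. For the next lemma we use the theorem of Yamazato (1978) that every self-decomposable distribution on $\mathbb R$ is unimodal. Gamma distributions are self-decomposable, and the property is preserved by affine maps and independent sums. Hence $D$ has a unimodal density $\varphi$.

**Lemma 3.** *If $0<\rho<r$ and $\psi'(r)\ge0$, then $\psi'(\rho)>0$.*

*Proof.* It suffices to show that $\psi''<0$ at every zero $r_0$ of $\psi'$. Let $c=\psi(r_0)$ and
$$
J(z)=\int_0^\infty e^{-zy}(\varphi(y)-c)\,{\rm d}y=\frac{\psi(1/z)-c}{z}.
$$
Then $J(z_0)=J'(z_0)=0$ at $z_0=1/r_0$, and $\psi''(r_0)$ has the sign of $J''(z_0)$. By unimodality, $\{y>0:\varphi(y)>c\}$ is a bounded interval. It is nonempty because $J(z_0)=0$. Denoting its endpoints by $y_1$ and $y_2$, we have
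$$
J''(z_0)=\int_0^\infty(y-y_1)(y-y_2)\,e^{-z_0y}(\varphi(y)-c)\,{\rm d}y .
$$
The integrand is nonpositive, and it is negative for large $y$. ∎

### 3.2 Diagonalizing the Hessian

Let $H=-\nabla^2F$, so that $H_{ij}=\partial p_i/\partial a_j$. By Equation (3),
$$
H_{ij}=s^2\psi[a_i,a_j]+s\psi'(a_i)I\{i=j\}.\tag{5}
$$
Together with Equation (4) at $r=a_i$, this gives
$$
(a_i-a_j)H_{ij}=s(p_i-p_j),\qquad (a_i+\theta)(Ha)_i=(1-a_i-\theta)p_i-sf.\tag{6}
$$

Since $f>0$, the function $q$ is smooth on $(0,\infty)^d$. Suppose that $F(a)=\alpha$. Differentiating $F\big((a+tb)/q(a+tb)\big)=\alpha$ twice at $t=0$ yields
$$
b^\top\nabla^2q(a)\,b=b^\top Hb/f\qquad\text{whenever }p^\top b=0.\tag{7}
$$
Homogeneity gives $\nabla^2q(a)\,a=0$, and $p^\top a=f\ne0$. Thus $\nabla^2q(a)$ is positive semidefinite if and only if $H$ is positive semidefinite on $p^\perp$.

Now let $a$ belong to $\mathcal C_d=\{a_1>\dots>a_d>0\}$ with $d\ge2$. Define
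$$
w_j=a_j(a_j+\theta)p_j=s(a_j+\theta)m(a_j),\qquad b_j(r)=\frac{a_j(a_j+\theta)}{a_j-r},
$$
$$
N(r)=p^\top b(r)=\sum_j\frac{w_j}{a_j-r},\qquad \kappa(r)=\frac1{r+\theta}-1+s\sum_j\frac{a_j}{a_j-r}.
$$
On each interval $(a_{k+1},a_k)$, we have $N'>0$ and $N$ runs from $-\infty$ to $+\infty$. It therefore has one root $r_k$ there, and $r_k$ depends smoothly on $a$. For $k\ne l$,
$$
\sum_j\frac{w_j}{(a_j-r_k)(a_j-r_l)}=\frac{N(r_k)-N(r_l)}{r_k-r_l}=0.\tag{8}
$$
The equation $N(r_{d-1})=0$ gives $w_d/(r_{d-1}-a_d)\ge w_{d-1}/(a_{d-1}-r_{d-1})$. Since $m$ is increasing, $w_d\le w_{d-1}$, and so
$$
r_{d-1}\le(a_{d-1}+a_d)/2.\tag{9}
$$

**Theorem 1.** *Let $a\in\mathcal C_d$ and $\kappa_k=\kappa(r_k)$. The vectors $b(r_1),\dots,b(r_{d-1})$ form a basis of $p^\perp$, and*
$$
\big(Hb(r_k)\big)_i=p_i\Big(\frac{(r_k+\theta)\kappa_k}{a_i-r_k}-1\Big),\tag{10}
$$
$$
b(r_l)^\top Hb(r_k)=(r_k+\theta)\,\kappa_k\,N'(r_k)\,I\{k=l\},\tag{11}
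$$
$$
\kappa_k=r_k\psi'(r_k)/\psi(r_k).\tag{12}
$$
*If $\kappa_1\ge0$, then $\kappa_k>0$ for all $k\ge2$. In particular, when $F(a)=\alpha$, the matrix $\nabla^2q(a)$ is positive semidefinite if and only if $\kappa_1\ge0$.*

*Proof.* The vectors $b(r_k)$ are nonzero and lie in $p^\perp$. By Equation (8), they are orthogonal for the inner product with weights $p_j/(a_j(a_j+\theta))$. Hence they form a basis.

For $r\notin\{a_1,\dots,a_d\}$ we have the identity
$$
(a_i-r)\,b_j(r)=(a_i+\theta)a_j+(r+\theta)\frac{a_j(a_i-a_j)}{a_j-r}.
$$
Multiply by $H_{ij}$, sum over $j$ and use Equation (6):
$$
\begin{aligned}
(a_i-r)\big(Hb(r)\big)_i&=(1-a_i-\theta)p_i-sf+s(r+\theta)\sum_j\frac{a_j(p_i-p_j)}{a_j-r}\\
&=p_i\big[(r+\theta)\kappa(r)-(a_i-r)\big]-sN(r).
\end{aligned}
$$
The second line uses $N(r)=f+(r+\theta)\sum_ja_jp_j/(a_j-r)$. Taking $r=r_k$ proves Equation (10). Multiplying Equation (10) by $b_i(r_l)$, summing over $i$ and applying Equation (8) proves Equation (11).

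Expanding the divided differences in Equation (4) gives
$$
r\psi'(r)=\kappa(r)\psi(r)-\frac{N(r)}{r+\theta},
$$
which proves Equation (12). Since $r_k<r_1$ for $k\ge2$, the remaining statements follow from Lemma 3 and Equations (7) and (11). ∎

By the formula of Gouriéroux et al. (2000), the second derivative of VaR in the direction $Y$ is $-\partial_x\{f_X(x){\rm Var}(Y\mid X=x)\}/f_X(x)$ at $x={\rm VaR}_\alpha(X)$, where $f_X$ is the density of $X$. Theorem 1 diagonalizes this quadratic form over all losses that are diagonal in the same basis as $X$. Only the sign of $\kappa_1$ remains to be determined.

## 4 The Critical Confidence Level

Section 4.1 treats two risk factors, Section 4.2 reduces the general case to that one, and Section 4.3 states the main theorems.

The first two steps both differentiate along the direction $b(\rho)$, where $\rho$ is one of the roots of $N$. A dot denotes this derivative. Thus $\dot a_j=V(a_j)$, where
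$$
V(x)=\frac{x(x+\theta)}{x-\rho}=x+\rho+\theta+\frac{\rho(\rho+\theta)}{x-\rho}.\tag{13}
$$
The motion pushes the weights away from $\rho$. It leaves the confidence level unchanged, because $\dot F=-N(\rho)=0$. Since $\dot p=Hb(\rho)$, Equation (10) gives
$$
\frac{\dot w_j}{w_j}=\frac{2a_j+\theta}{a_j-\rho}+\frac{\dot p_j}{p_j}=1+\frac{2\rho+\theta+(\rho+\theta)\kappa(\rho)}{a_j-\rho}.\tag{14}
$$

### 4.1 Two Risk Factors

Let $d=2$ and $h(y)=q(1+y,1-y)$ for $|y|<1$. The function $h$ is even. Let $g=1/h(0)$, so that $F(g,g)=\alpha$. Since $F(g,g)$ is strictly decreasing in $g$, the numbers $g^*-g$ and $\alpha-\alpha^*$ have the same sign.

**Lemma 4.** *Both $h''(0)$ and the value of $\psi'(g)$ at $a=(g,g)$ have the sign of $\alpha-\alpha^*$.*

*Proof.* At $a=(g,g)$ we have $f=2sg\psi(g)$, and Equation (4) at $r=g$ reduces to
$$
g(g+\theta)\psi'(g)=(g^*-g)\psi(g).
$$
The vector $b=(1,-1)$ lies in $p^\perp$, and $b^\top Hb=2s\psi'(g)$ by Equation (5). Now apply Equation (7). ∎

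**Lemma 5.** *If $a\in\mathcal C_2$ and $F(a)>\alpha^*$, then $\kappa_1>0$.*

*Proof.* Take $\alpha=F(a)$. In $\mathcal C_2$, the curve $\{F=\alpha\}$ is parametrized by $(1+y,1-y)/h(y)$ for $0<y<1$. By Equations (7) and (11), $h''(y)$ has the sign of $\kappa_1$ at the corresponding point. As $y\to0$ we have $r_1\to g$. Equation (12) and Lemma 4 therefore show that $\kappa_1>0$ for small $y$.

Suppose that $\kappa_1$ has a first zero at $y_0\in(0,1)$. We work at that point and write $r=r_1$ and $\bar a=(a_1+a_2)/2$. The function $h$ is convex on $[0,y_0]$ with $h'(0)=0$, so $\bar a=1/h(y_0)\le g$. With Equation (9), this gives
$$
r\le\bar a<g^*.\tag{15}
$$
The vector $b(r)$ is tangent to the curve. It points toward increasing $y$, because $b_1(r)>0>b_2(r)$. Hence $\dot\kappa_1\le0$. We obtain a contradiction by computing $\dot\kappa_1$.

Put $e_i=a_i-r$, $\sigma=1/e_1+1/e_2$, $P=-1/(e_1e_2)>0$ and $T=r(r+\theta)$. Then
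$$
\kappa_1=\frac1{r+\theta}+2s-1+sr\sigma.\tag{16}
$$
Since $\kappa_1=0$ at our point, Equations (13) and (14) with $\rho=r$ give
$$
\frac{\dot w_i}{w_i}=1+\frac{2r+\theta}{e_i},\qquad \frac{\dot e_i}{e_i}=1+\frac{2r+\theta-\dot r}{e_i}+\frac{T}{e_i^2}.
$$
Along the curve, $w_1/e_1=-w_2/e_2$. Taking logarithmic derivatives shows that $\dot r/e_i-T/e_i^2$ is the same for $i=1$ and $i=2$. It follows that $\dot r=T\sigma$.

Using $\sum_ie_i^{-2}=\sigma^2+2P$ and $\sum_ie_i^{-3}=\sigma^3+3P\sigma$, we find
$$
\dot\sigma=-\sum_i\frac{\dot e_i}{e_i^2}=-\sigma-(2r+\theta)\sigma^2-P(4r+2\theta+T\sigma).
$$
Differentiating Equation (16) then gives
$$
\dot\kappa_1=-r\sigma\Big(\frac1{r+\theta}+sr\sigma+s\Big)-rP\big(4sr+2s\theta+sT\sigma\big).
$$
Because $\kappa_1=0$, the first parenthesis equals $1-s$ and the second equals $(2s+1)r+\theta-1$. Also $-\sigma=2P(\bar a-r)$. Therefore
$$
\dot\kappa_1=rP\big[(2s+1)(g^*-\bar a)+3(\bar a-r)\big].
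$$
This is positive by Equation (15), a contradiction. ∎

### 4.2 Removing a Risk Factor

Now let $d\ge3$, and move in the direction $b(\rho)$ for the smallest root $\rho=r_{d-1}$. The next lemma shows that the largest root moves by the same rule as the weights, and that $\kappa_1$ obeys a simple equation.

**Lemma 6.** *Write $r=r_1$. Then $\dot r=V(r)$ and*
$$
\dot\kappa_1=\frac{r(\rho+\theta)}{(r-\rho)^2}\,(\kappa_1-\kappa_{d-1}).\tag{17}
$$

*Proof.* By Equation (13),
$$
\frac{V(x)-V(x')}{x-x'}=1-\frac{\rho(\rho+\theta)}{(x-\rho)(x'-\rho)}.\tag{18}
$$
Differentiate the identity $N(r)=0$, using Equations (14) and (18). For a number $C$ that does not depend on $j$, we obtain
$$
0=C\sum_j\frac{w_j}{(a_j-r)(a_j-\rho)}+\big(\dot r-V(r)\big)N'(r).
$$
The sum vanishes by Equation (8), so $\dot r=V(r)$.

Let $\Lambda=r(\rho+\theta)/(r-\rho)^2$. By Equation (18), the logarithmic derivative of $a_j/(a_j-r)$ is
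$$
\frac{a_j+\theta}{a_j-\rho}-1+\frac{\rho(\rho+\theta)}{(a_j-\rho)(r-\rho)}=\frac{r(\rho+\theta)}{(a_j-\rho)(r-\rho)}.
$$
The derivative of $a_j/(a_j-r)$ is therefore
$$
\Lambda\Big(\frac{a_j}{a_j-r}-\frac{a_j}{a_j-\rho}\Big).
$$
The derivative of $1/(r+\theta)$ is
$$
-\frac{r}{(r+\theta)(r-\rho)}=\Lambda\Big(\frac1{r+\theta}-\frac1{\rho+\theta}\Big).
$$
Substituting both into the definition of $\kappa$ proves Equation (17). ∎

**Lemma 7.** *Let $d\ge3$, and let $a\in\mathcal C_d$ satisfy $\kappa_1\le0$. Then some $\tilde a\in\mathcal C_{d-1}$ satisfies $F(\tilde a)=F(a)$ and $\kappa_1\le0$.*

*Proof.* The vector field $b(r_{d-1})$ is smooth on the open set $\mathcal C_d$. Follow its trajectory from $a$ on the maximal time interval $[0,t^*)$. Along the trajectory $F$ is constant, $a_d$ decreases, and the other weights increase.

Whenever $\kappa_1=0$, Theorem 1 gives $\kappa_{d-1}>0$, and Equation (17) then gives $\dot\kappa_1<0$. Hence $\kappa_1\le0$ throughout $[0,t^*)$.

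We have $\Pr\{a_1G_1\le W\}\ge F>0$, so $a_1$ stays bounded. Since $\dot a_1\ge a_1$, it follows that $t^*<\infty$. All the weights are monotone and bounded, so they converge as $t\to t^*$.

By Equation (9), each of $a_1,\dots,a_{d-1},r_1$ exceeds $\rho$ by at least half the initial value of $a_{d-1}-a_d$. Each of them solves $\dot x=V(x)$. By Equation (18), the logarithm of the distance between any two of them has a bounded derivative. These $d$ quantities therefore have distinct limits $\tilde a_1,\dots,\tilde a_{d-1},\tilde r$, with $\tilde r\in(\tilde a_2,\tilde a_1)$. If $a_d$ had a positive limit, the trajectory would converge inside $\mathcal C_d$ and could be continued. Thus $a_d\to0$.

Because $\Pr\{D=0\}=0$ for every $a\ne0$, dominated convergence shows that $F$ and $m$ are continuous for $a\in[0,\infty)^d\setminus\{0\}$ and $r\ge0$, with $m(0)=0$. Hence $F(\tilde a)=F(a)$ and $w_d\to0$. The terms with $j=d$ in $N(r_1)$ and $\kappa(r_1)$ tend to zero, and the other terms tend to those of $\tilde a$. So $\tilde r$ is the largest root for $\tilde a$, and $\kappa(\tilde r)\le0$ there. ∎

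### 4.3 The Main Theorems

Lemmas 4, 5 and 7 determine the critical level for every gamma shape.

**Theorem 2.** *Let $d\ge2$, $s>0$ and $\theta\in[0,1)$, and let $\alpha^*$ be given by Equation (2). Then $q$ is convex on $[0,\infty)^d$ if and only if $\alpha\ge\alpha^*$. The same condition is necessary and sufficient for Schur-convexity of $q$.*

*Proof.* Let $\alpha>\alpha^*$, and let $a\in\mathcal C_d$ satisfy $F(a)=\alpha$. If $\kappa_1\le0$, then $d-2$ applications of Lemma 7 produce a point of $\mathcal C_2$ that contradicts Lemma 5. Hence $\kappa_1>0$, and $\nabla^2q(a)$ is positive semidefinite by Theorem 1.

By homogeneity and symmetry, the same holds at every point with distinct positive coordinates. By continuity it holds on all of $(0,\infty)^d$. Thus $q$ is convex there. Continuity of $q$ extends this to $[0,\infty)^d$ and to $\alpha=\alpha^*$. A symmetric convex function is Schur-convex.

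If $\alpha<\alpha^*$, Lemma 4 gives $h(y)=h(-y)<h(0)$ for small $y>0$. Both properties then fail at $(1,1,0,\dots,0)$. ∎

We now return to portfolios. Let $A^\downarrow$ be the diagonal matrix with diagonal $\lambda(A)$.

**Theorem 3.** *Let Assumption 1 hold, let $d\ge2$, and let $\alpha_\nu$ be given by Equation (1). The following statements are equivalent, where $A$ and $B$ range over all positive semidefinite $d\times d$ matrices.*

*(i) $\alpha\ge\alpha_\nu$.*

*(ii) VaR is subadditive: $Q(A+B)\le Q(A)+Q(B)$.*

*(iii) The expected loss under distress is at most the stand-alone VaR: $\mu_A(B)\le Q(B)$ whenever $A\ne0$.*

*(iv) The sorted diagonal model is the worst case: $Q(A+B)\le Q(A^\downarrow+B^\downarrow)$.*

*Proof.* By Ky Fan's majorization theorem, $\lambda(A+B)$ is a convex combination of permutations of $\lambda(A)+\lambda(B)$ (Bhatia 1997, Chapters II and III). Under (i), Theorem 2 therefore gives
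$$
Q(A+B)\le Q(A^\downarrow+B^\downarrow)\le Q(A)+Q(B),
$$
which proves (ii) and (iv).

If (i) fails, take $A={\rm diag}(1+y,1-y,0,\dots,0)$ and $B={\rm diag}(1-y,1+y,0,\dots,0)$ with $y>0$ small. Then
$$
Q(A+B)=4h(0)>4h(y)=Q(A^\downarrow+B^\downarrow)=Q(A)+Q(B),
$$
so (ii) and (iv) both fail.

Under (ii), $Q(A+tB)\le Q(A)+tQ(B)$ for $t\ge0$, and Lemma 1 gives (iii). Under (iii), for $A+B\ne0$,
$$
Q(A+B)=\mu_{A+B}(A)+\mu_{A+B}(B)\le Q(A)+Q(B),
$$
which is (ii). ∎

VaR is always monotone, positively homogeneous and translation equivariant. Theorem 3 thus says that it is coherent on this class exactly from the level $\alpha_\nu$ onward. Since $-\log(1-\alpha_\nu)=2(1+\theta^2/3+\theta^4/5+\cdots)$ with $\theta=2/\nu$, heavier tails raise the critical level. Table 1 shows that the customary levels of 95% and 99% are covered for all $\nu\ge3$.

**Table 1.** The Critical Confidence Level

| $\nu$ | 3 | 4 | 6 | 10 | $\infty$ |
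|---|---|---|---|---|---|
| $\alpha_\nu$ | 0.9106 | 0.8889 | 0.8750 | 0.8683 | 0.8647 |

**Remark 1.** The case $s=1$, $\theta=0$ of Theorem 2 covers positive semidefinite Hermitian forms in circularly symmetric complex normal vectors. Their critical level is $1-4e^{-3}\approx0.8009$.

## 5 Consequences and Limits

### 5.1 Aggregation, CoVaR and Optimization

A supervisor may know the spectrum of each portfolio without knowing how the exposures of different portfolios overlap. Part (a) below gives the exact extremes of the aggregate VaR in that situation.

**Corollary 1.** *Let Assumption 1 hold and let $\alpha\ge\alpha_\nu$.*

*(a) For positive semidefinite $A_1,\dots,A_n$,*
$$
Q(A_1\oplus\dots\oplus A_n)\le Q\Big(\sum_iA_i\Big)\le Q\Big(\sum_iA_i^\downarrow\Big)\le\sum_iQ(A_i).
$$
*The first two bounds are attained by portfolios with the given spectra, the lower one using $nd$ risk factors.*

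*(b) If $A\ne0$, then for every $\beta\in(0,1)$,*
$$
(1-\beta)\,{\rm CoVaR}_{\alpha,\beta}\le\mu_A(B)\le Q(A+B)-Q(A)\le Q(B).
$$
*For normal risk factors, also $\mu_A(B)\ge{\rm E}[Y]$.*

*(c) The set of $n\times d$ matrices $M$ satisfying $\Pr\{\|M\xi\|_2\le1\}\ge\alpha$ is convex.*

*Proof.* (a) The upper bounds follow as in Theorem 3. For the lower bound, let $M=[A_1^{1/2}\ \cdots\ A_n^{1/2}]$. The matrices $M^\top M$ and $MM^\top=\sum_iA_i$ have the same nonzero eigenvalues. The block diagonal part of $M^\top M$ is $A_1\oplus\dots\oplus A_n$, and it is an average of conjugates of $M^\top M$ by diagonal sign matrices. Apply convexity of $Q$ in dimension $nd$.

(b) The first inequality holds because $Y\ge0$. The other two follow from Lemma 1 and the convexity and homogeneity of $Q$. By (a), $Q(A\oplus tB)\le Q(A+tB)$ for $t\ge0$, with equality at $t=0$. For normal factors the two blocks on the left are independent. Comparing right derivatives at zero then gives ${\rm E}[Y]\le\mu_A(B)$.

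(c) The set is $\{M:Q(M^\top M)\le1\}$. The map $M\mapsto M^\top M$ is convex in the semidefinite order, and $Q$ is increasing and convex. ∎

Under the same conditions, minimizing VaR over a convex set of nonnegative holdings of such portfolios is a convex program. Every local minimum found with VaR sensitivities is then a global minimum.

### 5.2 The Role of the Assumptions

None of the three parts of Assumption 1 can be dropped, however high the level. The proof of the next theorem is in Appendix B.

**Theorem 4.** *Fix any $\alpha\in(0,1)$.*

*(a) Let the risk factors be normal, and let the symmetric matrix $A_0$ have a negative eigenvalue. In a sufficiently large dimension, ${\rm VaR}_\alpha$ is not subadditive on the nonnegative combinations of quadratic forms that have the same nonzero eigenvalues as $A_0$.*

*(b) With two normal risk factors, ${\rm VaR}_\alpha$ is not subadditive on the losses $\sum_j(\delta_jZ_j+\gamma_jZ_j^2)$ with $\gamma_j\ge0$.*

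*(c) If $0<\nu\le2$, then $Q(A+B)>Q(A)+Q(B)$ for all linearly independent positive semidefinite $A$ and $B$.*

By part (a), with normal factors, no larger class of delta-hedged portfolios has a dimension-free critical level, provided the class is closed under nonnegative combinations, rotations and the addition of factors. Part (c) is an instance of the penalty on diversification known for losses with infinite mean (Chen, Embrechts and Wang 2025).

## 6 Conclusions

For delta-hedged short-gamma portfolios in the delta-gamma model, one confidence level governs the subadditivity of VaR, the bound on the mean of the distribution behind CoVaR, and the extremality of the sorted diagonal model. That level is $1-e^{-2}$ for normal risk factors and $1-\big(\frac{\nu-2}{\nu+2}\big)^{\nu/2}$ for t risk factors with $\nu>2$, in every dimension $d\ge2$.

Portfolios with mixed gamma or residual delta, including the large numerical example of Huang et al. (2022), lie outside this class. Theorem 4 shows that a guarantee for them must depend on the positions as well as on the level.

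## Appendix A. Proof of Lemma 2

For $x>0$, let $F_x$ and $m_x$ denote $F$ and $m$ with $W$ replaced by the constant $x$. Each is the integral of a bounded function against the joint density of $(a_1G_1,\dots,a_dG_d)$. Differentiate this density in $\log a_j$, and differentiate the factor $e^{-(x-S)/r}$ in $\log r$. This shows that all derivatives of $F_x$ and $m_x$ in these variables exist, are bounded, and are continuous in $(a,r,x)$. Hence $F={\rm E}[F_W]$ and $m={\rm E}[m_W]$ are smooth and may be differentiated under the expectation.

Let $L(z)=\prod_j(1+a_jz)^{-s}$. As functions of $x$, $F_x$ and $m_x/r$ have Laplace transforms $L(z)/z$ and $L(z)/(1+rz)$. For $r\ne a_j$ we have
$$
\partial_jL=-\frac{szL}{1+a_jz},\qquad -\frac{z}{(1+a_jz)(1+rz)}=\frac1{a_j-r}\Big(\frac1{1+a_jz}-\frac1{1+rz}\Big).
$$
Uniqueness of Laplace transforms gives Equation (3) for each fixed $x$, the case $r=a_j$ following by continuity. Averaging over $x=W$ gives it in general.

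Let $f_S$ be the density of $S$, and put $\mathcal E=\sum_ja_j\partial_j$ and $\mathcal D=\mathcal E+r\partial_r$. Both $F_x$ and $m_x$ are unchanged when $(a,r,x)$ is multiplied by a positive constant. Also $\partial_xm_x=f_S(x)-m_x/r$. Therefore
$$
\mathcal EF_x=-xf_S(x),\qquad \mathcal Dm_x=-x\,\partial_xm_x=\mathcal EF_x+x\,m_x/r.
$$
Averaging over $x=W$ gives $r\,\mathcal Dm=-rf+{\rm E}[Wm_W]$. Integration by parts against the gamma density gives
$$
{\rm E}[Wm_W]=m+\theta\,{\rm E}\big[(x\,\partial_xm_x)|_{x=W}\big]=m-\theta\,\mathcal Dm,
$$
and this also holds for $\theta=0$. Thus $(r+\theta)\mathcal Dm=m-rf$. Substituting $m=r\psi$ and using Equation (3) yields Equation (4). ∎

## Appendix B. Proof of Theorem 4

(a) Scale $A_0$ so that one eigenvalue is $-1$, and let $\tau$ be the sum of the others. For large $n$, averaging over permutations of the coordinates $2,\dots,n+1$ shows that
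$$
X_n=-Z_1^2+\frac\tau n\sum_{j=2}^{n+1}Z_j^2
$$
belongs to the class. It converges in probability to $X_\infty=\tau-Z_1^2$. Let $Y_1$ and $Y_2$ be independent copies of $Z^\top A_0Z$ built on further factors, and let $\bar Y=(Y_1+Y_2)/2$.

Let $K$ be the $\chi_1^2$ distribution function, so that $K''<0$ on $(0,\infty)$. For $Y\in\{Y_1,\bar Y\}$ and $\eta\downarrow0$,
$$
\Pr\{X_\infty+\eta Y>\tau-x\}={\rm E}[K(x+\eta Y)]=K(x)+\eta K'(x){\rm E}[Y]+\tfrac12\eta^2K''(x){\rm E}[Y^2]+O(\eta^3),
$$
uniformly for $x$ in compact subsets of $(0,\infty)$. Choose $x$ so that $\tau-x={\rm VaR}_\alpha(X_\infty+\eta Y_1)$. Then $x\to K^{-1}(1-\alpha)>0$. Since $\bar Y$ has the same mean as $Y_1$ and a smaller variance, for small $\eta$ we obtain
$$
{\rm VaR}_\alpha(X_\infty+\eta\bar Y)>{\rm VaR}_\alpha(X_\infty+\eta Y_1).
$$
Both distributions have interval support, so their quantiles are continuous under weak convergence. The inequality therefore persists with $X_n$ in place of $X_\infty$ for large $n$. The pair $X_n+\eta Y_1$, $X_n+\eta Y_2$ violates subadditivity.

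(b) Let $U_1=(Z_1+Z_2)/\sqrt2$ and $U_2=(Z_1-Z_2)/\sqrt2$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(\alpha)$ and $c=z-1/(1+|z|)$. For $i\in\{-1,0,1\}$ define
$$
R_i=U_1^2+U_2^2+2i(U_1-c)U_2,\qquad X_i=U_1+\eta R_i .
$$
The quadratic parts of $X_1$ and $X_{-1}$ are $2\eta Z_1^2$ and $2\eta Z_2^2$, and $X_1+X_{-1}=2X_0$.

The event $|U_1|,|U_2|\le\eta^{-1/4}$ has probability $1-o(\eta^3)$. On it, for small $\eta$, $X_i$ is increasing in $U_1$. For bounded $x$, it equals $x$ at
$$
U_1=x-\eta R_i+\eta^2R_i\,\partial_{U_1}R_i+O\big(\eta^3(1+|U_2|)^6\big),
$$
where the right side is evaluated at $(x,U_2)$. Applying $\Phi$ and averaging over $U_2$ gives, uniformly for bounded $x$,
$$
\Pr\{X_i\le x\}=\Phi(x)-\eta\,\phi(x){\rm E}[R_i\mid U_1=x]+\tfrac12\eta^2\,\partial_x\big\{\phi(x){\rm E}[R_i^2\mid U_1=x]\big\}+O(\eta^3).
$$
Consequently,
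$$
\Pr\{X_{\pm1}\le x\}-\Pr\{X_0\le x\}=2\eta^2\phi(x)(x-c)\big(2-x(x-c)\big)+O(\eta^3).
$$
The coefficient of $\eta^2$ is positive at $x=z$, and ${\rm VaR}_\alpha(X_0)\to z$ as $\eta\to0$. Hence ${\rm VaR}_\alpha(X_{\pm1})<{\rm VaR}_\alpha(X_0)$ for small $\eta>0$, which violates subadditivity.

(c) For $\nu\le2$, the distribution function $K_W$ of $W$ is strictly concave on $[0,\infty)$. Hence $\Pr\{\xi^\top A\xi>1\}={\rm E}[K_W(Z^\top AZ)]$ is strictly concave on positive semidefinite matrices. It equals $1-\alpha$ at the distinct matrices $A/Q(A)$ and $B/Q(B)$. It therefore exceeds $1-\alpha$ at their convex combination $(A+B)/(Q(A)+Q(B))$, which is the claim. ∎
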